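\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]

\begin{document}

\title{A short proof of a corrected limit theorem\\ for upper expectation parametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each error distribution is drawn from a finite class, penalized maximum least squares fits a regression to its largest squared residuals. The main theorem of Lin, Dong, Song and Zhu (2014) asserts that this estimator is asymptotically normal. That theorem is false as printed, so it cannot be proved at full strength. We correct it and give an elementary proof, which compares the estimator directly with one ordinary least squares fit. The limiting variance has to be changed. For the tuning exponent $1/2$ no further condition is needed. For any other exponent one condition is added, and counterexamples show that it cannot be omitted.

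\medskip
\noindent{\it Key words:} Distribution uncertainty, penalized least squares, upper expectation.

\noindent{\it Running head:} A limit theorem for upper expectation regression.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent observations from the linear model
\begin{equation}\label{model}
Y_i=\beta^TX_i+\varepsilon_i,\qquad i=1,\dots,N.
\end{equation}
The $p$-dimensional covariates have a common density, and an unobserved factor draws the density of each error from a finite class $\mathscr F$. Lin, Dong, Song and Zhu (2014), henceforth LDSZ, call this distribution uncertainty. Let $\overline\mu=\max_{f\in\mathscr F}E_f[\varepsilon]$ be the upper expectation. Let $f_*$ be the member of $\mathscr F$ that maximizes $E_f[(\varepsilon-\overline\mu)^2]$, let $\mu_*$ be its mean, and let $n_*$ be the number of errors drawn from it.

The penalized maximum least squares (PMLS) estimator $\widehat\theta$ minimizes the average of the $n$ largest squared residuals plus a penalty of weight $n^{\epsilon-1}$, where $0<\epsilon<1$. Put $\theta_*=(\beta^T,\mu_*)^T$, $Z=(X^T,1)^T$ and $\Phi=E[ZZ^T]$. Theorem 3.1 of LDSZ claims that, under their conditions {\it C1--C4},
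\begin{equation}\label{claim}
\sqrt{n_*}\,(\widehat\theta-\theta_*)\stackrel d\longrightarrow N(0,\sigma_*^2\Phi^{-1}),
\qquad \sigma_*^2=E_{f_*}[(\varepsilon-\overline\mu)^2].
\end{equation}
The claim is false, for three separate reasons.
\begin{itemize}
\item[{\it 1)}] The variance: $\sigma_*^2$ must be replaced by $v_*=E_{f_*}[(\varepsilon-\mu_*)^2]$. This may be a slip of notation, but it changes the limit whenever $\mu_*\ne\overline\mu$.
\item[{\it 2)}] The selected data: if $\epsilon<1/2$, the conditions admit so many observations from other members of $\mathscr F$ that the bias dominates $n_*^{-1/2}$.
\item[{\it 3)}] The penalty: if $\epsilon>1/2$ and $f_*$ has heavy tails, the penalty moves the estimator by more than $n_*^{-1/2}$.
\end{itemize}
This paper therefore proves a corrected statement, and not (\ref{claim}) itself. The estimator is that of LDSZ, including its penalty and the minimization over $n$.

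The argument of LDSZ replaces the penalty by a population version, expands the criterion locally, and applies the theory of convex processes of Hjort and Pollard (1993). It discards terms of order $o_p(1)$ where $o_p(1/n_*)$ is required. It also treats the criterion as convex, although the penalty jumps when the selected data change. We know of no other proof. Later work on regression under distribution uncertainty, such as Yang and Yao (2021) and Li and Yang (2026), studies different estimators. All our statements about LDSZ refer to the arXiv version; we have not examined the text of the journal version of 2017.

Our proof evaluates the criterion at the estimator and at the least squares fit to the $f_*$-sample. It needs neither a population penalty nor a limit theorem for minimizers, and its only outside inputs are laws of large numbers and the central limit theorem for identically distributed variables. The devices are familiar. Sums of the largest losses are studied by Ogryczak and Tamir (2003) and Fan, Lyu, Ying and Hu (2017). Freezing the selected subset mirrors the concentration step of Rousseeuw and Van Driessen (2006) for least trimmed squares. The two-point comparison is the basic inequality of van de Geer (2000), and the use of the minimizer of a quadratic as reference point appears in Hjort and Pollard (1993).

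Section 2 defines the estimator and derives the inequality behind the proof. Section 3 states the conditions and the corrected theorem. Section 4 extends it to unbounded covariates. Section 5 contains the counterexamples, and the lemmas and theorems are proved in the Appendix.

\section{Definition of the estimator and motivation}

\subsection{Definition of the estimator}

We condition on the latent factors. They may come in any order, provided that the relative frequency of each member of $\mathscr F$ has a positive limit. This holds almost surely for independent draws with positive probabilities. Let $S$ be the set of indices whose errors come from $f_*$, and write $s=|S|=n_*$.

The parameter $\theta=(b^T,u)^T$ ranges over a set $\Theta$ that has $\theta_*$ as an interior point. Put $r_i(\theta)=Y_i-Z_i^T\theta$ and $G_i(\theta)=r_i(\theta)^2$. Arrange these squares as $G_{(1)}(\theta)\ge\dots\ge G_{(N)}(\theta)$, breaking ties by index, and let $I_n(\theta)$ be the set of indices of the first $n$. Define
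\begin{equation}\label{Q}
Q_n(\theta)=\frac1n\sum_{j=1}^nG_{(j)}(\theta)=\frac1n\max_{|I|=n}\sum_{i\in I}G_i(\theta).
\end{equation}
This is nonincreasing in $n$.

The upper half of an index set $I$ consists of its $[|I|/2]$ largest indices, and the lower half consists of the rest. For a sequence $w=(w_i)$, let $D_I(w)$ be the mean of $w$ over the upper half minus its mean over the lower half. Let $\widehat\beta_{LS}$ be the least squares coefficient of $Y$ on $X$ in the whole sample. Put $\widehat\varepsilon_i=Y_i-X_i^T\widehat\beta_{LS}$, $\overline X_n=n^{-1}\sum_{i\le n}X_i$ and
\begin{equation}\label{ell}
\ell_{I,n}(\theta)=D_I(Y^2)-2uD_I(Y)-2\overline X_n^Tb\,D_I(\widehat\varepsilon^{\,2}).
\end{equation}
Because $D_I$ vanishes on constants, the first two terms add up to $D_I((Y-u)^2)$. The criterion (3.4) of LDSZ is thus
\begin{equation}\label{F}
F_n(\theta)=Q_n(\theta)+\lambda_nP_n(\theta),\qquad P_n(\theta)=|\ell_{I_n(\theta),n}(\theta)|.
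\end{equation}
It is minimized over $\theta\in\Theta$ and over $n$ in a set $\mathscr N\subseteq\{2,\dots,N\}$ of candidate sizes, which may be random. Since the minimum need not be attained, we let $(\widehat\theta,\widehat n)$ be any measurable choice that comes within $o_p(1/s)$ of the infimum.

\subsection{Motivation for the proof}

Let $\widetilde\theta$ be the least squares fit of $Y$ on $Z$ using only the indices in $S$, and let $M=\sum_{i\in S}Z_iZ_i^T$. Suppose that $J=I_m(\widetilde\theta)$ contains $S$ for some $m$. By (\ref{Q}), $mQ_m(\theta)\ge\sum_{i\in J}G_i(\theta)$, with equality at $\widetilde\theta$. Expand the squares and use the normal equations $\sum_{i\in S}Z_ir_i(\widetilde\theta)=0$. This gives, for every $h$,
\begin{equation}\label{key}
m\{Q_m(\widetilde\theta+h)-Q_m(\widetilde\theta)\}\ \ge\ h^TMh-2h^T\sum_{i\in J\setminus S}Z_ir_i(\widetilde\theta).
\end{equation}
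So only the $m-s$ extra observations can pull the minimizer of $Q_m$ away from $\widetilde\theta$. The rest of the proof checks that the penalty is too weak to change this.

\section{Conditions and theoretical properties}

Put $m=\max\mathscr N$ and $d=m-s$. The conditions taken from LDSZ are the following.
\begin{itemize}
\item[{\it C1}.] The errors are independent of the covariates, $E[XX^T]$ is finite and positive definite, and every member of $\mathscr F$ has finite variance.
\item[{\it C2}.] The density $f_*$ is unique, and $s\to\infty$.
\item[{\it C3}.] $\lambda_n=n^{\epsilon-1}$ for a constant $0<\epsilon<1$.
\item[{\it C4}.] $d=o_p(s^{1-\epsilon})$, and there is a neighbourhood $\Theta_0\subseteq\Theta$ of $\theta_*$ such that, with probability tending to one, $S\subseteq I_m(\theta)$ for all $\theta\in\Theta_0$.
\end{itemize}

Condition {\it C4} involves an interpretation. LDSZ let $n_0$ be the least $n$ with $S\subseteq I_n(\theta)$. They take the selected size to be at least $n_0$, and they restrict the range of sizes $n\ge n_0$ by $n-s=o(n^{1-\epsilon})$. They do not say at which $\theta$ this is required, but their proof uses it while $\theta$ varies near $\theta_*$. We require it on a neighbourhood. Section 4 allows the neighbourhood to shrink, and Example 4 shows that a single point is not enough.

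LDSZ also assume that $n^{1-\epsilon}/n_0$ is bounded, that their population penalty on the $f_*$-sample is $o(n^{1-\epsilon})$, and that the members of $S$ come first in the ordering. We use none of these assumptions, nor their informal asymmetry condition {\it C0}. Candidate sizes below $n_0$ are allowed.

The two added conditions are as follows.
\begin{itemize}
\item[{\it A1}.] $d=o_p(\sqrt s)$. This follows from {\it C4} if $\epsilon\ge1/2$.
\item[{\it A2}.] $E_{f_*}|\varepsilon|^{4/(3-2\epsilon)}<\infty$. This follows from {\it C1} if $\epsilon\le1/2$.
\end{itemize}

Two lemmas are used. The first records a consequence of {\it C4}. The second bounds the jumps of the penalty in terms of $W_i=1+|X_i|^2+\varepsilon_i^2$.

\begin{lemma}\label{bounded}
If $|\mathscr F|\ge2$ and C1 and C4 hold, then $X$ is bounded and every $f\ne f_*$ in $\mathscr F$ has bounded support.
\end{lemma}

\begin{lemma}\label{jump}
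Under C1 there is a random variable $R=O_p(1)$ with the following property for $s\ge10$. If $q=|I\triangle S|\le s/2$, $W_i\le\kappa$ on $I\triangle S$, and $|w_i|\le W_i$ for all $i$, then
$$|D_I(w)-D_S(w)|\le R\,(\kappa q+q+1)/s.$$
\end{lemma}

\begin{theorem}\label{main}
In model (\ref{model}) with $|\mathscr F|\ge2$, assume C1--C4, A1 and A2. Then $\Pr(\widehat n=m)\to1$, and
\begin{equation}\label{clt}
\sqrt s\,(\widehat\theta-\widetilde\theta)\stackrel p\longrightarrow0,\qquad
\sqrt s\,(\widehat\theta-\theta_*)\stackrel d\longrightarrow N(0,v_*\Phi^{-1}).
\end{equation}
\end{theorem}

For $\epsilon=1/2$ both added conditions are automatic, so the theorem is the statement of LDSZ with the variance corrected. For every other $\epsilon$, one of them is automatic and the other cannot be omitted (Examples 2 and 3).

\section{Extension and discussion}

If all candidate sizes are at least $n_0$, the same proof covers unbounded covariates and the case $|\mathscr F|=1$. Put $\nu=\max\{1,2/(3-2\epsilon)\}$ and $\kappa=\max_{i\notin S}W_i$, with $\kappa=1$ if $s=N$.

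\begin{theorem}\label{ext}
Assume C1--C3, $E_{f_*}[W^\nu]<\infty$ and $\kappa d=o_p(\min\{s^{1-\epsilon},s^{1/2}\})$. Suppose that, with probability tending to one, $S\subseteq I_n(\theta)$ for all $n\in\mathscr N$ and all $\theta$ with $|\theta-\theta_*|\le s^{-1/4}$. Then (\ref{clt}) holds.
\end{theorem}

The squares in the last term of (\ref{ell}) follow the definition printed in LDSZ, whereas the proof of their Lemma 3.1 works with unsquared residuals. If $D_I(\widehat\varepsilon)$ was intended, Theorem \ref{main} holds without {\it A2}. In that case the slope in Step 3 of the proof involves only contrasts of $X$ and $\varepsilon$, which are $O_p(s^{-1/2})$ by Chebyshev's inequality.

The results also show the limits of this theory. The minimization picks the largest candidate size, so it is {\it C4}, and not the penalty, that identifies the $f_*$-sample. By Lemma \ref{bounded}, {\it C4} excludes classes of normal errors such as those simulated by LDSZ.

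\section{Counterexamples}

In all four examples $p=1$, $\beta=0$, $X$ is uniform on $[0,1]$, and $\mathscr F=\{f_*,f\}$ with $f_*$ symmetric about zero. Thus $\theta_*=0$. The order of the latent factors is arbitrary.

In Examples 1--3, $f$ is uniform on $[1,2]$, $f_*$ is supported on $|\varepsilon|\ge5$, and $\Theta=[-\frac14,\frac14]\times[-\frac14,2]$. Then $\overline\mu=3/2$, condition {\it C2} holds, and both $(\beta,\mu_*)$ and $(\beta,\overline\mu)$ are interior to $\Theta$. For $\theta\in\Theta$ we have $-\frac12\le bX+u\le\frac94$. Hence $|r_i(\theta)|\ge\frac{11}4$ on $S$ and $|r_i(\theta)|\le\frac52$ off $S$, so that $I_s(\theta)=S$ for {\it every} $\theta\in\Theta$. It follows that $n_0=s$ and that $S$ comes first in the ordering. The population penalty on $S$ is a difference of equal expectations, so it vanishes. These examples therefore satisfy {\it C1--C4} and the ordering assumption of LDSZ, whichever parameter values those are meant to refer to.

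\medskip
{\it Example 1 (the variance).} Let $f_*$ be uniform on $5\le|\varepsilon|\le6$, let $\mathscr N=\{s\}$, and let $\epsilon$ be arbitrary. Theorem \ref{main} applies with $v_*=91/3$, whereas $\sigma_*^2=91/3+9/4$. So (\ref{claim}) fails.

\medskip
In the next two examples $\mathscr N=\{m\}$, and we find a unit vector $a$ such that, for every $K$,
\begin{equation}\label{descent}
\inf_{|\theta|\le K/\sqrt s}s\{F_m(\theta)-F_m(\theta+a/\sqrt s)\}\stackrel p\longrightarrow\infty.
\end{equation}
This forces $\sqrt s\,|\widehat\theta|\to\infty$ in probability, so no choice of variance can rescue (\ref{claim}). The bounds below are uniform over $|\theta|\le K/\sqrt s$.

\medskip
{\it Example 2 (A1 cannot be omitted).} Let $\epsilon<1/2$, take $f_*$ from Example 1, and let $d=[s^\gamma]$ with $1/2<\gamma<1-\epsilon$. Take $a=(0,1)^T$. For large $s$, the residuals off $S$ exceed $1/2$ before and after the step, and they all move by the same amount. So $I=I_m(\theta)$ does not change. Since $\sum_{i\in I}r_i(\theta)\ge d/2-O_p(\sqrt s)$, the step lowers $sQ_m$ by
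$$\frac{2\sqrt s}m\sum_{i\in I}r_i(\theta)-1\stackrel p\longrightarrow\infty.$$
As $|D_I(Y)|\le12$, it changes $s\lambda_mP_m$ by at most $24\lambda_m\sqrt s\to0$. This proves (\ref{descent}).

\medskip
{\it Example 3 (A2 cannot be omitted).} Let $\epsilon>1/2$ and $m=s$. Under $f_*$ let $\Pr(|\varepsilon|>y)=(5/y)^{2\alpha}$ for $y\ge5$, where $1<\alpha<2/(3-2\epsilon)$. The variance is finite, and $\varepsilon^2$ is Pareto with index $\alpha\in(1,2)$. A centred sum of $l$ independent Pareto variables of this index, divided by $l^{1/\alpha}$, converges in distribution to a stable law with a density (Feller 1971, Chapter XVII).

Put $D=D_S(\varepsilon^2)$. The two halves of $S$ are independent, so $s^{1-1/\alpha}D$ has a limit law without atoms. Since $\epsilon-3/2+1/\alpha>0$, we get $\lambda_s\sqrt s\,|D|\to\infty$ in probability, and hence also $\sqrt s\,|D|\to\infty$. The contrasts $D_S(\varepsilon)$, $D_S(X\varepsilon)$ and $D_S(X^2)$ are $O_p(s^{-1/2})$, while $\widehat\beta_{LS}=O_p(1)$ and $2\overline X_s\to1$. Therefore
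$$\ell_{S,s}(\theta)=D\,\{1-(1+o_p(1))\,b+o_p(1)\,u\},$$
where the $o_p(1)$ terms do not depend on $\theta$. The step with $a=(1,0)^T$ lowers $s\lambda_sP_s$ by $(1+o_p(1))\lambda_s\sqrt s\,|D|$, and it changes $sQ_s$ by $O_p(1)$. This proves (\ref{descent}).

\medskip
{\it Example 4 (C4 at one point is not enough).} Let $\epsilon=1/2$, $\mathscr N=\{s\}$ and $\Theta=[-\frac12,\frac12]^2$. Let both densities be symmetric, with $|\varepsilon|=1+\xi^2$ under $f_*$ and $|\varepsilon|=1-\xi^2$ under $f$, where $\xi$ is uniform on $[0,1]$. Then $\overline\mu=\mu_*=0$ and $I_s(0)=S$ almost surely. All the conditions hold at the true parameter.

Put $\|\theta\|=\max_{0\le x\le1}|bx+u|$, which is at most $1$ on $\Theta$. For $\theta\ne0$, the function $bx+u$ has constant sign and modulus at least $\|\theta\|/2$ on one of the intervals $[0,\frac14]$ and $[\frac34,1]$. Call $i$ marginal if $|\varepsilon_i|$ is within $\eta=s^{-3/4}$ of $1$, an event of probability $s^{-3/8}$. There are eight combinations of a density, a sign of $\varepsilon_i$, and one of the two intervals for $X_i$. For some $c>0$, with probability tending to one, each combination contains at least $l=[cs^{5/8}]$ marginal indices.

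Given $\theta$, use the interval just described. Remove from $S$ a total of $l$ marginal indices whose errors have the sign of $bX_i+u$. Insert $l$ marginal indices from outside $S$ whose errors have the opposite sign. Each exchange raises the sum of the $G_i(\theta)$ by at least
$$(1-\eta+\|\theta\|/2)^2-(1+\eta)^2\ge\|\theta\|-5\eta.$$
By (\ref{Q}), uniformly on $\Theta$,
$$s\{Q_s(\theta)-Q_s(0)\}\ge l(\|\theta\|-5\eta)-O_p(\sqrt s)\|\theta\|.$$
Also $l\eta\to0$ and $s\lambda_sP_s(0)=\sqrt s\,|D_S(\varepsilon^2)|=O_p(1)$. Comparing $\widehat\theta$ with $0$ now gives $\|\widehat\theta\|=O_p(s^{-5/8})$. Hence $\sqrt s\,\widehat\theta\to0$ in probability, and (\ref{claim}) fails again.

\section{Appendix: Proofs}

\noindent{\it Proof of Lemma \ref{bounded}.} Fix $\theta\in\Theta_0$ and $f\ne f_*$. Let $j=\min S$, and choose $K$ with $\Pr(G_j(\theta)\le K)\ge1/2$. By {\it C4}, with probability tending to one, at most $d=o_p(N)$ indices outside $S$ have $G_i(\theta)>G_j(\theta)$. If $G_i(\theta)>K$ had positive probability under $f$, the law of large numbers would contradict this. So $Y-Z^T\theta$ is bounded under $f$. Taking $\theta=\theta_*$ bounds $\varepsilon$, and then moving one coordinate of $b$ bounds that coordinate of $X$. $\Box$

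\medskip
\noindent{\it Proof of Lemma \ref{jump}.} List the members of $S$ by the distance of their rank in $S$ from $(s+1)/2$. Let $R_0$ be the largest mean of $W_i$ over an initial segment of this list. The list is not random, so $R_0=O_p(1)$ by the strong law of large numbers.

An index $i\in I$ lies in the lower half exactly when
$$\#\{j\in I:j<i\}-\#\{j\in I:j>i\}\le0.$$
For the member of rank $\rho$ in $S$ this difference is $2\rho-s-1$, and it changes by at most $q$ when $S$ is replaced by $I$. So only the first $q+1$ members of the list can change halves. The sum of $w$ over either half therefore changes by at most $\kappa q+R_0(q+1)$. The size of that half changes by at most $q$ and stays at least $s/5$, and $\sum_{i\in S}|w_i|\le R_0s$. Hence its mean changes by at most $\{5\kappa q+5R_0(q+1)+25R_0q\}/s$. Since $R_0\ge1$, we may take $R=60R_0$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}.} Inequalities below hold with probability tending to one. Since $X$ has a density, $\Phi$ is positive definite. The law of large numbers gives $M/s\to\Phi$, $\sum_{i\le N}W_i=O_p(s)$ and $\widehat\beta_{LS}=O_p(1)$. In particular $|Y_i|$, $Y_i^2$ and $\widehat\varepsilon_i^{\,2}$ are at most $O_p(1)W_i$, uniformly in $i$. By the central limit theorem,
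$$\sqrt s\,(\widetilde\theta-\theta_*)=(M/s)^{-1}s^{-1/2}\sum_{i\in S}Z_i(\varepsilon_i-\mu_*)\stackrel d\longrightarrow N(0,v_*\Phi^{-1}).$$
It remains to show that $x=\sqrt s\,|\widehat\theta-\widetilde\theta|$ and $k=m-\widehat n$ tend to zero in probability. Write $\lambda=\lambda_m$, and note that $m/s\to1$.

\smallskip
{\it Step 1. The basic inequality.} By {\it C4}, $J=I_m(\widetilde\theta)$ contains $S$. By Lemma \ref{bounded} and {\it A1}, the sum over $J\setminus S$ in (\ref{key}) is $O_p(d)=o_p(\sqrt s)$. So for a constant $c>0$,
$$m\{Q_m(\widehat\theta)-Q_m(\widetilde\theta)\}\ge cx^2-o_p(1)x.$$
Put $H=m\{Q_{\widehat n}(\widehat\theta)-Q_m(\widehat\theta)\}\ge0$. Since $F_{\widehat n}(\widehat\theta)\le F_m(\widetilde\theta)+o_p(1/s)$ and $\lambda_{\widehat n}\ge\lambda$,
\begin{equation}\label{basic}
cx^2+H\le m\lambda\{P_m(\widetilde\theta)-P_{\widehat n}(\widehat\theta)\}+o_p(1)(x+1).
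\end{equation}
Here $P_m(\widetilde\theta)=O_p(1)$, $P_{\widehat n}\ge0$ and $\lambda\to0$. Hence $x^2+H=o_p(s)$. In particular $\widehat\theta\to\theta_*$ in probability, so $S\subseteq I_m(\widehat\theta)$.

\smallskip
{\it Step 2. The cost of discarding observations.} Under the density $f_*$, the variable $(\varepsilon-\mu_*)^2$ has mean $v_*$ and is not constant. So for some $\delta>0$ it is below $v_*-3\delta$ with probability greater than $2\delta$. Put $l=[\delta s]$. Since $X$ is bounded and $\widehat\theta\to\theta_*$, the law of large numbers on $S$ gives $Q_m(\widehat\theta)\ge v_*-\delta$, and it gives at least $l$ members of $S$ with $G_i(\widehat\theta)\le v_*-2\delta$. Thus $G_{(i)}(\widehat\theta)\le v_*-2\delta$ for $i>m-l$. For $j\le l$ it follows that
$$m\{Q_{m-j}(\widehat\theta)-Q_m(\widehat\theta)\}=\frac m{m-j}\sum_{i=m-j+1}^m\{Q_m(\widehat\theta)-G_{(i)}(\widehat\theta)\}\ge\delta j.$$
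By monotonicity in $n$, $H\ge\delta\min\{k,l\}$. As $H=o_p(s)$, we conclude that $k<l$, $H\ge\delta k$ and $k=o_p(s)$.

\smallskip
{\it Step 3. The gain in the penalty.} The set $I_{\widehat n}(\widehat\theta)$ differs from $S$ by at most $d$ indices outside $S$ and at most $k$ discarded members of $S$. The discarded ones have $G_i(\widehat\theta)\le v_*$. By Lemma \ref{bounded}, $W_i$ is therefore bounded by a constant on all these indices, and also on $J\setminus S$. Moreover $|\overline X_{\widehat n}-\overline X_m|=O_p(k/s)$. Applying Lemma \ref{jump} to the three contrasts in (\ref{ell}) gives
\begin{equation}\label{pen}
P_m(\widetilde\theta)-P_{\widehat n}(\widehat\theta)\le|\ell_{S,m}(\widetilde\theta)-\ell_{S,m}(\widehat\theta)|+O_p\{(d+k+1)/s\}.
\end{equation}

We now use the law of large numbers of Marcinkiewicz and Zygmund (1937): if $E|V|^\nu<\infty$ with $1\le\nu<2$, the mean of $n$ independent copies of $V$ is $E[V]+o(n^{1/\nu-1})$ almost surely. Take $\nu=\max\{1,2/(3-2\epsilon)\}$. By {\it C1}, {\it A2} and the boundedness of $X$, the law applies on each half of $S$ to every monomial $V$ in $(X,\varepsilon)$ of degree at most two. Since $1/\nu\le3/2-\epsilon$,
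\begin{equation}\label{mz}
\lambda D_S(V)=o_p(s^{\epsilon-2+1/\nu})=o_p(s^{-1/2}).
\end{equation}
The sequences $Y$, $Y^2$ and $\widehat\varepsilon^{\,2}$ are combinations of these monomials with $O_p(1)$ coefficients. So the affine function $\lambda\ell_{S,m}$ has slope $o_p(s^{-1/2})$.

Multiply (\ref{pen}) by $m\lambda$ and substitute it in (\ref{basic}). Using $H\ge\delta k$, $\lambda\to0$ and $\lambda d=o_p(1)$, we obtain
$$cx^2+\delta k\le o_p(1)(x+k+1).$$
Hence $x$ and $k$ tend to zero in probability. Since $k$ is an integer, $\Pr(k=0)\to1$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{ext}.} Replace $\mathscr N$ by $\{\widehat n\}$. Then $k=H=0$ and Step 2 is not needed. In Steps 1 and 3, use the bound $W_i\le\kappa$ off $S$ in place of Lemma \ref{bounded}, which replaces $d$ by $\kappa d$. We still have $\overline X_m=O_p(1)$, and (\ref{mz}) holds because $E_{f_*}[W^\nu]<\infty$.

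It remains to check that $\widehat\theta$ lies in the smaller ball, so that $S\subseteq I_m(\widehat\theta)$. Lemma \ref{jump} and (\ref{mz}) give $m\lambda P_m(\widetilde\theta)=o_p(\sqrt s)$. Then (\ref{basic}) gives $x^2=o_p(\sqrt s)$, whence $|\widehat\theta-\theta_*|=o_p(s^{-1/4})$. Step 3 now yields $cx^2\le o_p(1)(x+1)$, as before. $\Box$

\section*{References}
\begin{description}\itemsep0pt
\item Fan, Y., Lyu, S., Ying, Y. and Hu, B.-G. (2017). Learning with average top-$k$ loss. arXiv:1705.08826.
\item Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, University of Oslo and Yale University.
\item Li, X. and Yang, S. (2026). Robust linear regression under latent group heterogeneity. arXiv:2604.24534.
\item Lin, L., Dong, P., Song, Y. and Zhu, L. (2014). Upper expectation parametric regression. arXiv:1412.3000. Journal version: {\it Statistica Sinica} {\bf 27} (2017), 1265--1280.
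\item Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions ind\'ependantes. {\it Fundamenta Mathematicae} {\bf 29}, 60--90.
\item Ogryczak, W. and Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. {\it Information Processing Letters} {\bf 85}, 117--122.
\item Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. {\it Data Mining and Knowledge Discovery} {\bf 12}, 29--45.
\item van de Geer, S. (2000). {\it Empirical Processes in M-Estimation}. Cambridge University Press.
\item Yang, S. and Yao, J. (2021). Linear regression under model uncertainty. arXiv:2108.02140.
\end{description}

\end{document}
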